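\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]

\begin{document}

\title{A Short Proof of Critical Task Identification for Energy-Efficient Downlink Transmission Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A wireless transmitter can save energy by sending packets slowly, as far as their deadlines allow. For packets with individual arrival times, deadlines, sizes and convex energy functions, Miao, Mao and Cassandras showed that a forward test identifies the first ``critical task'' of a busy period, that is, the first place where the optimal marginal energy changes. This paper gives a short, self-contained proof of their theorem. The test produces a path of constant marginal energy that must cross the optimal sample path. Following that path up to the crossing is feasible, and would save energy unless the optimal path already does so. This single comparison replaces the three central lemmas of the original proof, and it needs no multipliers or optimality conditions for the rest of the path. We also show that the test is necessary, and we correct a misprint concerning the last task of a busy period.
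\end{abstract}

\begin{IEEEkeywords}
convex optimization, transmission scheduling, energy efficiency, critical tasks, exchange arguments.
\end{IEEEkeywords}

\section{Introduction}

The lifetime of a battery-operated radio depends on how much energy it spends per bit. With suitable coding, this amount falls as the bit is sent more slowly. Real-time traffic limits the saving, since a packet cannot be sent before it arrives and must be finished by its deadline. On a downlink the receivers also see different channels, so each packet has its own exchange rate between time and energy.

Uysal-Biyikoglu, Prabhakar and El Gamal \cite{UPG} studied this trade-off for packets with a common deadline. El Gamal et al. \cite{MoveRight} allowed packet-dependent energy functions and gave the iterative MoveRight algorithm. For individual deadlines and a common energy function, Mao, Cassandras and Zhao \cite{CTDA} decomposed the optimal sample path at critical tasks. Zafer and Modiano \cite{ZM} described the optimal departure curve as a taut string, using the fact that a feasible straight shortcut saves energy. In energy harvesting, Tutuncuoglu and Yener \cite{TY} located the first constant-power segment by intersecting intervals of feasible powers. Miao, Mao and Cassandras \cite{MMC} treated individual deadlines together with task-dependent energy functions. Their main result, Theorem III.1 of \cite{MMC}, identifies the first critical task of a busy period and justifies their Generalized Critical Task Decomposition Algorithm (GCTDA).

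The same convex program occurs elsewhere as resource allocation with nested lower and upper constraints. Vidal, Gribel and Jaillet \cite{VGJ} review its applications and solve it by divide and conquer. In storage control, Cruise, Gibbens and Zachary \cite{CGZ} (see also \cite{CFGZ}) built the solution from paths with a constant Lagrange multiplier. Their rule for ending a segment is essentially that of GCTDA. Xu et al. \cite{XKBO} showed that the first bound violated by such a path tells on which side of the optimal initial multiplier the trial value lies.

The works nearest to ours are \cite{MMC}, \cite{CGZ} and \cite{XKBO}. Our contribution is a simpler proof of the theorem of \cite{MMC}; the theorem and the algorithm are theirs. We splice one constant-multiplier path onto the optimal path and compare costs task by task. Such paths appear in \cite{CGZ}, the idea of a shortcut comes from taut string arguments such as \cite{ZM}, and subtracting a linear term from each cost is the classical Lagrangian device \cite{Everett}. What we add is the observation that one splice, made where the two paths cross, settles the theorem even when the energy functions differ.

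Section II sets up the problem. Section III states the results and compares our proof with the earlier ones, and Section IV concludes. All proofs are in the Appendix, and none relies on a result from the papers above.

\section{The Scheduling Problem and Related Work}

We use the model of \cite{MMC}. A single server transmits tasks $1,\ldots,N$ in order and without preemption. Task $j$ arrives at time $a_j\ge0$, has $v_j>0$ bits and is due at time $d_j$. If it is given $\tau_j$ time units per bit, it uses energy $v_j\omega_j(\tau_j)$. Writing $x_j$ for its departure time, the off-line problem is
\begin{equation*}
\begin{array}{ll}
\textbf{P1:} & \displaystyle\min_{\tau_1,\ldots,\tau_N}\ E(\tau)=\sum_{j=1}^N v_j\omega_j(\tau_j)\\[3mm]
\text{s.t.} & x_j=\max(x_{j-1},a_j)+v_j\tau_j\le d_j,\\[1mm]
& \tau_j>0,\quad j=1,\ldots,N,\qquad x_0=0.
\end{array}
\end{equation*}

\begin{assumption}\label{A1}
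Each $\omega_j:(0,\infty)\to[0,\infty)$ is decreasing, differentiable and strictly convex, and its derivative $\dot\omega_j(\tau)$ tends to $-\infty$ as $\tau\to0$.
\end{assumption}

This is the assumption made in \cite{MMC}. As there, the results describe an optimal solution $\tau^*$ of \textbf{P1}, whose departure times $x_j^*$ form the \emph{optimal sample path}. We set $a_{N+1}=\infty$.

When all $\omega_j$ coincide, equal marginal energy means equal rate, and the geometry of straight lines used in \cite{ZM} is available. In general we must work with the derivatives $\dot\omega_j$ themselves.

\section{Main Results}

\subsection{Busy Periods and Constant-Derivative Paths}

Tasks $\{k,\ldots,n\}$ form a \emph{busy period} (BP) of the optimal sample path if $k=1$ or $x_{k-1}^*<a_k$, if $x_j^*\ge a_{j+1}$ for $k\le j<n$, and if $x_n^*<a_{n+1}$.

\begin{lem}\label{L:end}
For every task $j$, we have $x_j^*<a_{j+1}$ if and only if $d_j<a_{j+1}$. In that case $x_j^*=d_j$.
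\end{lem}

Thus the BPs can be read from the data. Fix a BP $\{k,\ldots,n\}$ and put
\begin{equation*}
b_j=a_{j+1}\quad(k\le j<n),\qquad b_n=d_n.
\end{equation*}
The time $b_j$ is written $T_2(n,j)$ in \cite{MMC}. The definition of a BP and Lemma \ref{L:end} give
\begin{equation}\label{window}
b_j\le x_j^*=a_k+\sum_{m=k}^j v_m\tau_m^*\le d_j,\qquad k\le j\le n.
\end{equation}

\begin{definition}
A task $j$ with $k\le j<n$ is \textbf{right-critical} if $\dot\omega_j(\tau_j^*)<\dot\omega_{j+1}(\tau_{j+1}^*)$, and \textbf{left-critical} if $\dot\omega_j(\tau_j^*)>\dot\omega_{j+1}(\tau_{j+1}^*)$. In either case it is \textbf{critical}.
\end{definition}

The test for critical tasks is phrased in terms of the equations
\begin{equation}\label{NE}
\sum_{m=k}^j v_m\tau_m=t-a_k,\qquad \dot\omega_k(\tau_k)=\cdots=\dot\omega_j(\tau_j).
\end{equation}
For $t>a_k$, let $\sigma_{k,j}(a_k,t)$ be the common derivative in their solution. For $t\le a_k$, let it be $-\infty$. We will treat this derivative as the free parameter. For $\lambda\in(-\infty,0)$, define
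\begin{equation*}
\theta_j(\lambda)=\dot\omega_j^{-1}(\lambda),\qquad
y_j(\lambda)=a_k+\sum_{m=k}^j v_m\theta_m(\lambda).
\end{equation*}
We call $y_k(\lambda),\ldots,y_n(\lambda)$ the \emph{$\lambda$-path}. It lists the departure times obtained by sending the tasks back to back with derivative $\lambda$, ignoring later arrivals and all deadlines.

\begin{lem}\label{L:sign}
The quantities $\theta_j$, $y_j$ and $\sigma_{k,j}$ are well defined, and $\sigma_{k,j}(a_k,t)$ is negative and nondecreasing in $t$. For every real $t$ and every $\lambda\in(-\infty,0)$,
\begin{equation}\label{sign}
\operatorname{sign}\bigl(y_j(\lambda)-t\bigr)=\operatorname{sign}\bigl(\lambda-\sigma_{k,j}(a_k,t)\bigr).
\end{equation}
\end{lem}

The lemma translates an inequality between derivatives into the statement that the $\lambda$-path is early or late.

\subsection{Identification of the First Critical Task}

For $k\le j\le n$, abbreviate
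\begin{equation*}
\ell_j=\sigma_{k,j}(a_k,b_j),\qquad u_j=\sigma_{k,j}(a_k,d_j).
\end{equation*}
By (\ref{window}), $\ell_j\le u_j$ and $u_j$ is finite. For $k<i\le n$, let $R_i$ be the \emph{last} index that minimizes $u_j$ over $k\le j<i$, and let $L_i$ be the \emph{last} index that maximizes $\ell_j$ over the same range. We can now state the theorem of Miao, Mao and Cassandras.

\begin{thm}\label{T:main}
Let $\{k,\ldots,n\}$ be a BP of the optimal sample path, let $k<i\le n$, and suppose that
\begin{equation}\label{H}
u_j\ge\ell_{L_j}\quad\text{and}\quad \ell_j\le u_{R_j}
\end{equation}
for all $j$ with $k<j<i$.

\emph{(i)} If $\ell_i>u_{R_i}$, then the first critical task of the BP is $R_i$, and it is right-critical.

\emph{(ii)} If $u_i<\ell_{L_i}$, then the first critical task of the BP is $L_i$, and it is left-critical.

Moreover, $\tau_j^*=\theta_j(\lambda)$ for $k\le j\le c$, where $(c,\lambda)=(R_i,u_{R_i})$ in case (i) and $(c,\lambda)=(L_i,\ell_{L_i})$ in case (ii).
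\end{thm}

Here is the idea for part (i). By (\ref{H}), the $\lambda$-path is feasible before task $i$. It finishes task $R_i$ at its deadline, hence no earlier than the optimal path does. It finishes task $i$ before $b_i$, hence earlier than the optimal path does. So the two paths cross. Following the $\lambda$-path up to the crossing would save energy, unless the optimal path already follows it.

\begin{rem}\label{R:misprint}
In the arXiv text of \cite{MMC}, the condition in (i) is printed with $a_{i+1}$ in place of $b_i$. These differ only for $i=n$. There one must read $b_n=d_n$, as GCTDA itself does, because the literal statement is false. Take $N=3$, $v_j=1$, $\omega_j(\tau)=1/\tau$, $a=(1,2,9)$ and $d=(4,5,10)$. Then $\tau^*=(2,2,1)$, and the BP $\{1,2\}$ has no critical task. Yet $\sigma_{1,2}(a_1,a_3)=-1/16$ exceeds $\sigma_{1,1}(a_1,d_1)=-1/9$.
\end{rem}

The same comparison covers the case in which the test never succeeds.

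\begin{cor}\label{C:none}
If no $i$ satisfies the hypotheses of either part of Theorem \ref{T:main}, then $\tau_j^*=\theta_j(u_n)$ for $k\le j\le n$. Hence the BP has a critical task if and only if those hypotheses hold for some $i$.
\end{cor}

The proofs use $a_k$ only as the time at which the service of task $k$ begins. They therefore apply to any final part $\{p,\ldots,n\}$ of the BP, with $(k,a_k)$ replaced by $(p,x_{p-1}^*)$. This proves the correctness of GCTDA, which in our notation reads as follows.

\smallskip
\textbf{step 1} Find the least $i$ with $k<i\le n$ such that $\ell_i>u_{R_i}$ or $u_i<\ell_{L_i}$.

\textbf{step 2} If there is none, output $\theta_j(u_n)$ for $k\le j\le n$ and stop.

\textbf{step 3} Otherwise take $(c,\lambda)$ from Theorem \ref{T:main} and output $\theta_j(\lambda)$ for $k\le j\le c$. Return to step 1 with first task $c+1$ and starting time $y_c(\lambda)$.

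\subsection{Comparisons with Earlier Proofs}

\textbf{The original proof} \cite{MMC} first develops rules for $\sigma$ when a block of tasks is split (Lemma III.5(iii),(iv) there). Three successive arguments by contradiction then exclude early left-critical tasks, exclude early right-critical tasks, and show that $R_i$ is critical (Lemmas III.6--III.8 there). Steps 1 and 2 of our proof replace all of this. Our two lemmas and the perturbation in Step 3 are elementary facts that \cite{MMC} also needs.

\textbf{The constructive proof} \cite{CGZ} establishes a Lagrangian sufficiency theorem, builds every segment of the solution by a supremum and continuity argument, and checks the sign of the multiplier change at every junction. To deduce Theorem \ref{T:main} in this way, one must also invoke uniqueness, identify the supremum with $u_{R_i}$ or $\ell_{L_i}$, and show that the first change is strict. Our proof uses one value of $\lambda$, supplied by the statement, and constructs no later segment.

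\textbf{The multiplier comparison} \cite{XKBO} starts from the Karush--Kuhn--Tucker conditions of the whole problem. It separates cases by the first bound that the optimal path reaches, and follows the multipliers until the opposite bound is reached. Its conclusion bounds the initial multiplier, and locating the first change is a further step. Our proof obtains the value, the location and the direction together, without tracking any later derivative.

The storage papers allow rate limits and more general convex costs, and \cite{CGZ} constructs an optimal solution rather than assuming one. Our comparison concerns only the work needed to reach Theorem \ref{T:main}.

\section{Conclusions}

The conditions of Miao, Mao and Cassandras describe a constant-derivative path that touches one time limit and later violates the opposite one. Such a path crosses the optimal sample path, and a splice at the crossing shows that the two agree until then. This gives their theorem under its original assumptions, together with its converse and the correctness of GCTDA.

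\begin{center}
APPENDIX
\end{center}

\textbf{Proof of Lemma \ref{L:end}:} If $d_j<a_{j+1}$, then $x_j^*\le d_j<a_{j+1}$. Conversely, let $x_j^*<a_{j+1}$. If also $x_j^*<d_j$, a small increase of $\tau_j^*$ would be feasible, would move no other departure, and would lower the energy. So $d_j=x_j^*<a_{j+1}$. $\blacksquare$

\medskip
\textbf{Proof of Lemma \ref{L:sign}:} By Assumption \ref{A1}, $\dot\omega_j$ is continuous, strictly increasing and negative, with limit $-\infty$ at $0$. Its limit at $\infty$ is $0$, since otherwise $\omega_j$ would become negative. So $\theta_j$ is a continuous increasing bijection from $(-\infty,0)$ onto $(0,\infty)$, and $y_j$ is one from $(-\infty,0)$ onto $(a_k,\infty)$. Equations (\ref{NE}) say that $\tau_m=\theta_m(\sigma)$ and $y_j(\sigma)=t$. Hence $\sigma_{k,j}(a_k,t)=y_j^{-1}(t)$ for $t>a_k$, which gives the claims there. For $t\le a_k$, both signs in (\ref{sign}) are positive. $\blacksquare$

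\medskip
\textbf{Proof of Theorem \ref{T:main}:} By (\ref{H}), $\ell_m\le u_j$ and $\ell_j\le u_m$ whenever $k\le m<j<i$. Since also $\ell_j\le u_j$, we get $\ell_{L_i}\le u_{R_i}$. Take $(c,\lambda)$ as in the statement. In both cases $\lambda$ is finite (in case (ii) because $\lambda>u_i$) and lies in $[\ell_j,u_j]$ for $k\le j<i$. Write $\theta_j=\theta_j(\lambda)$ and $y_j=y_j(\lambda)$. By (\ref{sign}),
\begin{equation}\label{feas}
a_{j+1}\le y_j\le d_j,\qquad k\le j<i.
\end{equation}
We first prove part (i).

\emph{Step 1: the paths cross.} By (\ref{window}) and (\ref{sign}), $y_c=d_c\ge x_c^*$ and $y_i<b_i\le x_i^*$. So some $q$ with $c\le q<i$ has $y_q\ge x_q^*$ and $y_{q+1}<x_{q+1}^*$. Define $\tau'$ by
\begin{equation}\label{splice}
\tau_j'=\theta_j\quad(k\le j\le q),\qquad \tau_{q+1}'=\frac{x_{q+1}^*-y_q}{v_{q+1}},
\end{equation}
and $\tau_j'=\tau_j^*$ for all other $j$. Since $v_{q+1}\theta_{q+1}=y_{q+1}-y_q$ and $v_{q+1}\tau_{q+1}^*=x_{q+1}^*-x_q^*$, the choice of $q$ gives
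\begin{equation}\label{between}
\theta_{q+1}<\tau_{q+1}'\le\tau_{q+1}^*.
\end{equation}

\emph{Step 2: they agree up to the crossing.} By (\ref{feas}), the positive vector $\tau'$ is feasible for \textbf{P1}: tasks $k,\ldots,q$ depart at $y_k,\ldots,y_q$, and all other departures are unchanged. Let $\phi_j(\tau)=\omega_j(\tau)-\lambda\tau$. This function is strictly convex, with its minimum at $\theta_j$. Both schedules spend the same total time on tasks $k,\ldots,q+1$, so
\begin{equation}\label{compare}
0\ge E(\tau^*)-E(\tau')=\sum_{j=k}^{q+1}v_j\bigl[\phi_j(\tau_j^*)-\phi_j(\tau_j')\bigr].
\end{equation}
Every summand is nonnegative, because $\tau_j'$ lies in the closed interval with endpoints $\theta_j$ and $\tau_j^*$. So every summand vanishes, and $\tau_j^*=\theta_j$ for $k\le j\le q$. These tasks have derivative $\lambda$, while $\dot\omega_{q+1}(\tau_{q+1}^*)>\lambda$ by (\ref{between}). Thus $q$ is the first critical task, and it is right-critical.

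\emph{Step 3: $q=c$.} Suppose $q>c$. Since $c$ is the last minimizer, $u_q>\lambda$, and so $x_q^*=y_q<d_q$. For small $\varepsilon>0$ it is then feasible to add $\varepsilon/v_q$ to $\tau_q^*$ and subtract $\varepsilon/v_{q+1}$ from $\tau_{q+1}^*$, which moves only the departure of task $q$. The energy changes by
\begin{equation}\label{nudge}
\varepsilon\bigl(\lambda-\dot\omega_{q+1}(\tau_{q+1}^*)\bigr)+o(\varepsilon)<0,
\end{equation}
contradicting optimality. This proves (i).

In part (ii), $y_c=a_{c+1}\le x_c^*$ and $y_i>d_i\ge x_i^*$. Choose $q$ with $c\le q<i$, $y_q\le x_q^*$ and $y_{q+1}>x_{q+1}^*$. Then (\ref{splice}) gives $\tau_{q+1}^*\le\tau_{q+1}'<\theta_{q+1}$ in place of (\ref{between}). Step 2 again gives $\tau_j^*=\theta_j$ for $k\le j\le q$, and now $\dot\omega_{q+1}(\tau_{q+1}^*)<\lambda$. So $q$ is the first critical task, and it is left-critical. If $q>c$, then $\ell_q<\lambda$ and $x_q^*=y_q>a_{q+1}$. The change in Step 3 is then feasible for small $\varepsilon<0$, and (\ref{nudge}) is again a contradiction. $\blacksquare$

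\medskip
\textbf{Proof of Corollary \ref{C:none}:} Condition (\ref{H}) holds for all $k<j\le n$, since the least $j$ violating it could serve as $i$ in the theorem. Its case $j=n$ shows that $\lambda=\ell_n=u_n$ lies in $[\ell_j,u_j]$ for all $k\le j\le n$; for $k=n$ this is trivial. By (\ref{sign}), $b_j\le y_j(\lambda)\le d_j$ for these $j$, and $y_n(\lambda)=d_n=x_n^*$. Replacing $\tau_j^*$ by $\tau_j'=\theta_j(\lambda)$ throughout the BP is therefore feasible and preserves its total length. Comparison (\ref{compare}), summed over $k\le j\le n$, forces $\tau_j^*=\theta_j(\lambda)$ for all these $j$. In particular no task is critical. The other direction is Theorem \ref{T:main}. $\blacksquare$

\end{document}
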